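\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{times}

\newtheorem{thr}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{que}{Question}

\newcommand{\F}{\mathbb{F}}

\title{Short Proofs of Two Upper Bounds for Separating Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of both main theorems of Kim, Sin and Song on separating codes.
First, one pigeonhole argument shows that a restricted $(w,w)$-separating code of length $n$ with
$M\ge w\ge 2$ codewords satisfies $M\le 2^{\lfloor n/(2^{w-1}-1)\rfloor}+w-2$. For $w\ge3$ this implies
their bound, whose exponent is $\lfloor (n-w+2)/2\rfloor$. Second, we reprove that a
$(w_1,w_2)$-separating Reed-Solomon code of length $q-1$ and dimension $k$ has
$k<\frac{q-1}{w_1w_2}+1$, provided that $k-1$ divides $q$ and one of their three arithmetic conditions
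holds. The three conditions are treated together, and no kernel or image has to be computed.
\end{abstract}

\section{Introduction}

Fix an alphabet $Q$ of size $q$ and a code $C\subseteq Q^n$. A nonempty set $U\subseteq C$ has two sets of
words attached to it. Its \textit{descendant set} consists of the words that agree, in each coordinate,
with some member of $U$. Its \textit{feasible set} consists of the words that agree with $U$ in each
coordinate where $U$ is constant.

\begin{defin}
The code $C$ is $(w_1,w_2)$-separating if any two disjoint nonempty sets $U,V\subseteq C$ with
$|U|\le w_1$ and $|V|\le w_2$ have disjoint descendant sets. It is restricted $(w_1,w_2)$-separating if
any two such sets have disjoint feasible sets.
\end{defin}

These properties come up in collusion-secure fingerprinting \cite{boneh}. Kim, Sin and Song
\cite[Theorem 4]{kss} bounded the size $M$ of a restricted $(w,w)$-separating code, for $w\ge3$ and any
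alphabet, by
\[
M\le 2^{\lfloor (n-w+2)/2\rfloor}+w-2 .
\]
Their proof, given again with more detail in \cite{sihn}, fixes $w-2$ codewords. It lists five properties
of the sets on which the other words agree with them, distinguishes two cases by the sizes of these sets,
and separately estimates the number of coordinates on which the fixed words coincide.

Their second theorem concerns Reed-Solomon codes. Let $1\le k\le q-1$, and let $RS_k(q)$ be the code
obtained by evaluating the polynomials over $\F_q$ of degree less than $k$ at the $q-1$ points of
$\F_q^*$. This code is $(w_1,w_2)$-separating whenever $k<\frac{q-1}{w_1w_2}+1$, by the minimum distance
criterion \cite[Proposition 7]{coh}. A problem of Silverberg, Staddon and Walker \cite{sil} leads to the
converse question, posed in \cite{kss}.

\begin{que}
If $RS_k(q)$ is $(w_1,w_2)$-separating, must $k<\frac{q-1}{w_1w_2}+1$?
\end{que}

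The answer is yes when $k-1\mid q-1$ (Fernandez, Cotrina, Soriano and Domingo \cite{fer}) and when
$w_1=w_2$ divides $q$ (Moreira, Fern\'andez and Soriano \cite{mor}); see also \cite{urroz}.
Theorem 5 of \cite{kss} answers yes when $k-1\mid q$ and one of three further conditions holds. Its proof
uses a non-separation lemma, computes the image of an additive polynomial, and decomposes that image case
by case. The shortest version we know is that of Sin and Kim \cite[Section 3]{sin}, which has the same
steps with two cases.

The aim of this paper is to prove both theorems of \cite{kss} more simply and at full strength. For the
first, we fix $w$ codewords and split them in the way that the fewest coordinates do. This removes the five
properties, the two cases and the separate estimate, and it gives a stronger bound. For the second, we write
down the two coalitions directly, using only a polynomial that is constant on the cosets of a subgroup.
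Neither proof depends on a cited result.

Several ingredients are not ours. Fixing some codewords and keeping only the coordinates that split them in
a prescribed way is a standard device for independent families \cite{kle} and separating systems
\cite{sag,cs}. Encoding a word by an agreement set is done in \cite{kss}, and earlier for frameproof codes
in \cite{sw}. In the second proof, playing constants against nonconstant polynomials and using additive
subgroups come from \cite{fer,mor,kss}. The splitting of $\F_p$ into two progressions is from \cite{kss},
and the polynomial is the classical subspace polynomial \cite{ore}.

\section{Main Results}

\subsection{The Bound for Restricted Separating Codes}

Say that a coordinate \textit{splits} two nonempty sets of words if it is constant on each of them and the
two constants differ. A feasible set is a Cartesian product whose factors are singletons or $Q$. Hence two
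sets have disjoint feasible sets exactly when some coordinate splits them.

\begin{thr}\label{restricted}
Let $C$ be a restricted $(w,w)$-separating code of length $n$ with $M$ codewords, where $M\ge w\ge2$. Then
\[
M\le 2^{\lfloor n/(2^{w-1}-1)\rfloor}+w-2 .
\]
\end{thr}

\textit{Proof.} Fix a set $W$ of $w$ codewords. It has $2^{w-1}-1$ partitions into two nonempty parts, and
each coordinate splits at most one of them. So for some partition $\{A,B\}$, the set $S$ of coordinates
that split it has $|S|\le n/(2^{w-1}-1)$.

Choose $a\in A$ and $b\in B$, and put $D=(C\setminus W)\cup\{a,b\}$. Any two distinct words of $D$ can be
named $y,z$ so that $y\ne b$ and $z\ne a$. Then $A\cup\{y\}$ and $B\cup\{z\}$ are disjoint and have at most
$w$ elements each, so some coordinate $i$ splits them. This coordinate lies in $S$, and $y_i=a_i\ne z_i$.
Thus $y\mapsto\{i\in S\mid y_i=a_i\}$ is injective on $D$, and $M-w+2=|D|\le2^{|S|}$. $\Box$

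\begin{cor}[Theorem 4 of \cite{kss}]\label{original}
If $w\ge3$, every restricted $(w,w)$-separating code of length $n$ with $M$ codewords satisfies
$M\le2^{\lfloor(n-w+2)/2\rfloor}+w-2$.
\end{cor}

\textit{Proof.} If $M\ge w$, the exponent $\ell$ in Theorem \ref{restricted} is at least $1$, so
$n\ge(2^{w-1}-1)\ell\ge w\ell\ge2\ell+w-2$, which gives the bound. If $M<w$, only $M=w-1$ needs checking.
There the same theorem, with $w-1$ in place of $w$, gives $n\ge2^{w-2}-1\ge w-2$, as required. $\Box$

\smallskip
The proof covers $w=3$. In that case the estimate used in \cite{kss,sihn}, that $w-2$ codewords coincide in
at most $n-w+2$ coordinates, is not valid, since a single word is constant in all $n$ coordinates.

\subsection{The Bound for Separating Reed-Solomon Codes}

Let $p$ be the characteristic of $\F_q$. For positive integers $w_1,w_2$, put
$r_j=\lfloor\log_p w_j\rfloor$ and $c_j=\lfloor w_j/p^{r_j}\rfloor$, so that
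$c_jp^{r_j}\le w_j<p^{r_j+1}$.

\begin{thr}[Theorem 5 of \cite{kss}]\label{rs}
Let $2\le k\le q-1$ with $k-1\mid q$, and assume at least one of
\[
(1)\ \ k-1\ge\frac{pq}{w_1w_2},\qquad
(2)\ \ w_1w_2<p^{r_1+r_2+1},\qquad
(3)\ \ c_1c_2\ge p .
\]
If $RS_k(q)$ is $(w_1,w_2)$-separating, then $k<\frac{q-1}{w_1w_2}+1$.
\end{thr}

\textit{Proof.} Put $s=k-1$ and suppose that $sw_1w_2\ge q-1$. We give at most $w_1$ constants and at most
$w_2$ polynomials of degree $s$ such that, at each $x\in\F_q^*$, one of the polynomials equals one of the
constants. The two resulting sets of codewords then have a common descendant. They are disjoint because
$1\le s<q-1$, so $RS_k(q)$ is not $(w_1,w_2)$-separating.

If $s=1$, let $\alpha$ generate $\F_q^*$, and take the constants $\alpha^i$ $(0\le i<w_1)$ and the
polynomials $\alpha^{-jw_1}X$ $(0\le j<w_2)$. These work because every $x\in\F_q^*$ is some
$\alpha^{i+jw_1}$.

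If $s>1$, then $s$ does not divide $q-1$, so $q/s\le w_1w_2<p^{r_1+r_2+2}$. Each of (1) and (2) improves
this to $q/s<p^{r_1+r_2+1}$. Take a basis of $\F_q$ over $\F_p$. Let its first $\log_p s$ vectors span $H$,
the next $r_1$ span $A_1$, and the next $r_2$ span $A_2$, stopping early if the basis runs out. By the
bounds on $q/s$, at most one vector $\gamma$ is left, and one is left only if (3) holds. Put $\gamma=0$ if
none is left. Since $\gamma=0$ or $c_1c_2\ge p$, every $x\in\F_q$ can be written as
\[
x=h+(y_1+i\gamma)+(y_2+jc_1\gamma)
\]
with $h\in H$, $y_1\in A_1$, $y_2\in A_2$, $0\le i<c_1$ and $0\le j<c_2$. The polynomial
$L(X)=\prod_{u\in H}(X-u)$ has degree $s$, and translation by $h$ only permutes its factors. Hence
\[
L(x-y_2-jc_1\gamma)=L(y_1+i\gamma).
\]
So we may take the constants $L(y_1+i\gamma)$, of which there are at most $c_1p^{r_1}\le w_1$, and the
polynomials $L(X-y_2-jc_1\gamma)$, of which there are at most $c_2p^{r_2}\le w_2$. $\Box$

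\smallskip
The use of $L$ also repairs a step in the earlier proofs \cite{kss,sihn,sin}. They work with $X^s-X$ and
take its image on $\F_q$ to have $q/s$ elements. For $s>1$ this is true only when $\F_s$ is a subfield of
$\F_q$. For example, $q=32$, $s=4$, $(w_1,w_2)=(2,4)$ satisfies (2), but $X^4-X$ has two roots in $\F_{32}$
and so takes $16$ values rather than $8$. The proof above needs no subfield and no information about the
image of $L$.

\section{Conclusion and Further Works}

Both main theorems of \cite{kss} follow from short direct arguments, and the exponent in the first drops
from about $n/2$ to $\lfloor n/(2^{w-1}-1)\rfloor$ when $M\ge w$.

Theorem \ref{restricted} is attained at $n=2^{w-1}-1$: take $w$ binary words with one coordinate for each
partition of them into two nonempty parts. It is not optimal for long codes in general. If $M\ge2w-2$, the
same proof applies to a set $W$ of $2w-2$ codewords and its $\binom{2w-3}{w-1}$ partitions into equal
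halves, and gives
\[
M\le2^{\lfloor n/\binom{2w-3}{w-1}\rfloor}+2w-4 .
\]
For $q=2$ restricted separation is ordinary separation, and we claim no improvement on the known rate
bounds for that case \cite{sag,cs}. It would be interesting to find the best exponent valid for all
alphabets.

Theorem \ref{rs} has the same hypotheses as in \cite{kss}. We do not know whether conditions (1)--(3) can
be dropped, and we do not settle Question 1 in general.

\begin{thebibliography}{99}

\bibitem{boneh} D. Boneh and J. Shaw, Collusion-secure fingerprinting for digital data,
\textit{IEEE Trans. Inform. Theory} 44 (1998), 1897--1905.

\bibitem{coh} G. Cohen, Separation and witnesses, \textit{International Workshop on Coding and
Cryptology}, 2009.

\bibitem{cs} G. Cohen and H. G. Schaathun, Upper bounds on separating codes,
\textit{IEEE Trans. Inform. Theory} 50 (2004).

\bibitem{fer} M. Fernandez, J. Cotrina, M. Soriano and N. Domingo, A note about the identifier parent
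property in Reed-Solomon codes, \textit{Computers \& Security} 29 (2010), 628--635.

\bibitem{urroz} M. Fernandez and J. J. Urroz, A study of the separating property in Reed-Solomon codes by
bounding the minimum distance, arXiv:2103.02341.

\bibitem{kss} R. Kim, M.-S. Sin and O.-H. Song, Upper bounds on the number of codewords of some separating
codes, arXiv:1208.2076.

\bibitem{kle} D. J. Kleitman and J. Spencer, Families of $k$-independent sets,
\textit{Discrete Math.} 6 (1973), 255--262.

\bibitem{mor} J. Moreira, M. Fern\'andez and M. Soriano, On the relationship between the traceability
properties of Reed-Solomon codes, \textit{Adv. Math. Commun.} 6 (2012), 467--478. Earlier version in
\textit{IEEE WIFS 2009}, 36--40.

\bibitem{ore} O. Ore, On a special class of polynomials, \textit{Trans. Amer. Math. Soc.} 35 (1933),
559--584.

\bibitem{sag} Yu. L. Sagalovich, Separating systems, \textit{Problems Inform. Transmission} 30 (1994),
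105--123.

\bibitem{sihn} M.-S. Sihn and R. Kim, Separation properties and related bounds of collusion-secure
fingerprinting codes, arXiv:1304.6161.

\bibitem{sil} A. Silverberg, J. Staddon and J. L. Walker, Applications of list decoding to tracing
traitors, \textit{IEEE Trans. Inform. Theory} 49 (2003), 1312--1318.

\bibitem{sin} M.-S. Sin and R. Kim, Some new results on equivalency of collusion-secure properties for
Reed-Solomon codes, arXiv:1311.2346.

\bibitem{sw} D. R. Stinson and R. Wei, Combinatorial properties and constructions of traceability schemes
and frameproof codes, \textit{SIAM J. Discrete Math.} 11 (1998), 41--53.

\end{thebibliography}

\end{document}
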